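# Template-Based Piecewise Affine Regression in Time $\tilde O(K^{3qh/8+1})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact complexity of template-based piecewise affine regression. The task is to cover $K$ data points by $q$ regions, each defined by $h$ inequalities of prescribed shape, so that an affine function fits the data in each region within a given tolerance. Berger and Sankaranarayanan bounded the complexity by $O(K^{qh})$. We give a deterministic algorithm with running time $\tilde O(K^{\gamma+1})$, where $\gamma=\min\{(q-1)h/2,\ 3qh/8\}$. The algorithm cuts the joint space of all region offsets twice, and then applies dynamic programming over the regions. It returns a model with the fewest pieces, and it also improves the known bounds for the boxes class cover problem. Reductions from Clique show that the exponent must remain of order $qh$, unless $k$-cliques can be found with exponent $o(k)$.

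## 1. Introduction

A piecewise affine (PWA) model explains input–output data $\{(x_k,y_k)\}_{k=1}^K$ by a few affine functions, each valid on its own region. Berger and Sankaranarayanan (2023, 2024) introduced *template-based* PWA (TPWA) regression, in which every region has the form $\{x:p(x)\le c\}$ for a given map $p$ with $h$ components. They proved that the problem is NP-hard, and that for fixed dimension, template and number of pieces $q$ its complexity is $O(K^{qh})$. This is the cost of trying all values of the $qh$ offsets. Their top-down algorithm finds a model with the fewest pieces and is much faster in experiments, but we know of no better worst-case bound.

In this paper, we lower the exponent from $qh$ to
$$\min\Big\{\frac{(q-1)h}{2},\ \frac{3qh}{8}\Big\}+1,$$
up to logarithmic factors (Theorem 3, proved in Section 4). The final $1$ pays for the linear programs that test the affine fits. The result is exact and holds for every template, data set and tolerance. For rectangles in the plane ($h=4$), the exponent drops from $12$ to $5$ with three pieces, and from $36$ to $14.5$ with nine pieces.

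We also show that at most a constant factor in the exponent remains to be gained, under a standard assumption on Clique (Theorem 2).

### 1.1 Related work

Lauer (2015) proved that PWA regression without templates is polynomial in the number of data points when the dimension and the number of pieces are fixed. The geometric problem closest to ours is *boxes class cover* (Bereg et al., 2012): cover the blue points of a red–blue set by $q$ boxes that avoid the red points. Herrera and Pérez-Lantero (2026) show that an exponent $o(q)$ for this problem, even in the plane, would give an exponent $o(k)$ for $k$-Clique. The upper bounds they report are exhaustive search in general dimension and $O(K^{2q})$ in the plane, the latter due to Fernández Goycoolea et al. Corollary 4 improves both.

Several of our tools come from work on unions of boxes. Lemma 6 is a version of the partition of Overmars and Yap (1991). Once our problem is written in terms of clauses, the exponent $(q-1)h/2$ follows from it directly, in line with the known bounds on maximal empty orthants (Kaplan et al., 2008). Bringmann (2012) and Chan (2013) developed the idea of cutting until only two-variable constraints remain and then eliminating variables through monotone step functions. Chan (2021) used it to find a largest empty anchored box in $\mathbb R^n$ with exponent about $5n/12$. These algorithms work with volumes, whereas our regions must pass a black-box test.

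The binary decomposition in Lemma 9 is standard in range searching, and its Cauchy–Schwarz analysis is familiar from join algorithms (Ngo et al., 2013). Lemma 12 is a weighted relative of pathwidth bounds for line graphs (Harvey and Wood, 2015). Our contribution is the clause formulation, the two-round decomposition into products, and the search of each product in roughly the square root of its size.

### 1.2 Approach at a glance

We view the offsets of all regions as a single vector, in which $h$ entries can be fixed at once. Covering the data amounts to $O(K)$ clauses that push the other entries up, while fitting the data only becomes easier when they go down. In a minimal solution, each offset above its lowest value is therefore held in place by a clause.

Informally, the hardest case is that the offsets hold each other in pairs: raising one allows the other to be lowered. Each pair has about $K$ positions, which explains the exponent $1/2$ per offset. To do better, we spend a factor $K^{1/2}$ per pair on cutting the search space. Each pair then has $K^{1/2}$ positions left, and the clauses between pairs have become simple comparisons. These can be removed at polylogarithmic cost.

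Finally, we test the regions one after another. A pair has to be remembered only while exactly one of its two regions has been tested. In a good order, this concerns at most about half of the pairs at any time. The total cost is $K^{1/2}\cdot K^{1/4}$ per pair, or $K^{3/8}$ per offset.

## 2. Problem Statement

Write $[K]=\{1,\dots,K\}$. We are given data $(x_k,y_k)\in\mathbb R^d\times\mathbb R^e$ for $k\in[K]$, a template $p:\mathbb R^d\to\mathbb R^h$ and a tolerance $\epsilon\ge0$. An offset vector $c\in\mathbb R^h$ defines the region $\{x:p(x)\le c\}$ and the index set $I(c)=\{k:p(x_k)\le c\}$. Boxes correspond to $p(x)=[x;-x]$, with $h=2d$.

We call $I\subseteq[K]$ *fittable* if some affine function $f$ satisfies $\|y_k-f(x_k)\|_\infty\le\epsilon$ for all $k\in I$.

**Problem 1 (TPWA regression).** Given $q$, find $c_1,\dots,c_q\in\mathbb R^h$ such that the sets $I(c_i)$ are fittable and cover $[K]$, or report that none exist.

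We use the RAM model. For upper bounds, $d,e,h,q$ are fixed and $p$ is evaluated in constant time. The notation $\tilde O$ hides a constant and a power of $\log K$, both of which may depend on the fixed parameters.

Linear programs with a fixed number of variables can be solved in deterministic linear time (Megiddo, 1984). Hence we can test whether a set is fittable, and find $f$, in time $O(K)$. The only other property our algorithm uses is that subsets of fittable sets are fittable.

## 3. Computational Complexity

We begin with a limit on what can be achieved.

**Theorem 2 (Hardness in $qh$).** *Let $a,b\ge1$ be integers, and let either*

1. *$q=2$, $h=2b+2$ and $k=2b$, or*
2. *$q=4a$, $h=8(b+1)$ and $k=ab$.*

*From a graph with $\nu$ vertices, one can build in polynomial time an instance of Problem 1 that has a solution iff the graph has a $k$-clique. The instance has $K=O(k^2\nu^2)$, $d=O(h)$, $e=1$ and a linear template.*

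The proof is in Appendix A. In both cases $k\ge qh/64$. Thus a running time $F(d,q,h)K^{o(qh)}$ would solve $k$-Clique in time $G(k)\nu^{o(k)}$, even if it were achieved only for $q=2$ or only for $h=16$. No such Clique algorithm is known; see Molter (2026) for the status of this assumption.

Our main result is the following upper bound.

**Theorem 3 (Complexity in $K$).** *For fixed $d,e,h,q$, Problem 1 can be solved deterministically in time $\tilde O(K^{\gamma+1})$, where*
$$\gamma=\gamma(q,h)=\min\{(q-1)h/2,\ 3qh/8\}.$$

**Corollary 4 (Boxes class cover).** *For fixed $d$ and $q$, boxes class cover on $K$ points in $\mathbb R^d$ can be solved in time $\tilde O(K^{\min\{(q-1)d,\,3qd/4\}+1})$. In the plane, the exponent is $\min\{2q-1,\ 3q/2+1\}$.*

*Proof.* Apply the algorithm to the blue points with the box template, calling a set fittable if its bounding box contains no red point. This property passes to subsets and can be tested in time $O(K)$. ∎

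## 4. Two-Round Algorithm for TPWA Regression

The case $q=1$ needs a single test, so assume $q\ge2$. To *guess* means to try each of a constant number of possibilities. A branch is abandoned whenever its search space becomes empty.

### 4.1 Clauses and witnesses

For $s\in[h]$, let $K_s$ be the number of distinct values $p^s(x_k)$, and let $z_k^s\in[K_s]$ be the rank of $p^s(x_k)$ among them. A region without data can be replaced by a copy of another region. We may therefore work with ranks, taking $c_i^s\in[K_s]$ and $I(c_i)=\{k:z_k\le c_i\}$.

We call $u=(i,s)$ a *face* of region $i$, and write $c_u=c_i^s$. A *literal* on $u$ is a condition $c_u\ge t$, and $t$ is its *threshold*. A point is uncovered iff every region excludes it by some face. So the regions cover the data iff all the *clauses*
$$\bigvee_{i=1}^q\big(c_i^{s_i}\ge z_k^{s_i}\big),\qquad k\in[K],\quad (s_1,\dots,s_q)\in[h]^q,$$
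hold. There are $N=Kh^q$ clauses, and the faces in any one clause belong to different regions.

In a cover, for each $s$ some region $i$ has $c_i^s=K_s$. We guess one such region for each $s$, fix these $h$ offsets, and delete the clauses that mention them, which are now true. From here on, "face" refers to the remaining
$$n=(q-1)h$$
faces. If a solution exists under the current guess, let $c^*$ be one that minimizes $\sum_u c_u$. It is used only in the analysis.

**Lemma 5 (Witnesses).** *If $c_u^*>1$, there is a clause whose literal on $u$ has threshold $c_u^*$ and whose other literals are false at $c^*$.*

*Proof.* Lowering $c^*_u$ by one keeps all index sets fittable. By minimality, it must violate a clause, and that clause has the stated form. ∎

We fix one such clause for each such $u$ and call it the *witness* of $u$.

### 4.2 Cutting the search space

Suppose the faces are partitioned into $m$ *blocks*. Each block $B$ has a list $X_B$ of $O(K)$ assignments to its faces, along which every offset is monotone (nondecreasing or nonincreasing). A *cell* is a product of contiguous sublists, called its *sides*. On a cell, a clause is *active in $B$* if one of its literals on $B$ is not constant.

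**Lemma 6 (Cutting).** *Given an integer $r\ge1$ and $O(1)$ families of $O(K)$ clauses, one can partition $\prod_BX_B$ into $O(r^m)$ cells, in time $\tilde O(r^mK)$, so that in every cell:*

1. *the side of each block $B$ has at most $\lceil|X_B|/r\rceil$ elements;*
2. *for each family $\mathcal F$ and each set $E$ of blocks, at most $|\mathcal F|/r^{|E|}$ clauses of $\mathcal F$ are active in all blocks of $E$.*

The proof is in Appendix B.

To *reduce* the clauses on a cell, we delete each clause having a literal that is true throughout the cell. From the other clauses, we delete the literals that are false throughout the cell. If an empty clause results, we discard the cell.

**Proof of Theorem 3, first bound.** Apply Lemma 6 to the family of all clauses, with single faces as blocks and $r=\lfloor N^{1/2}\rfloor+1$. Since $N/r^2<1$, every reduced clause has only one literal. So if a cell contains covers, it contains a coordinatewise least cover, and it suffices to test that one. The total time is $\tilde O(r^nK)=\tilde O(K^{(q-1)h/2+1})$. ∎

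### 4.3 Searching a product

For the second bound, we search large sets of covers without listing them.

**Definition 7 (Anchored product).** An *anchored product* is a set $Z=\prod_GZ_G$, where the *groups* $G$ partition the faces and $Z_G$ is a nonempty set of $O(K)$ assignments to $G$. Each group is either *constant*, with $|Z_G|=1$, or has two designated faces in different regions, called its *anchors*. For a face $u$ that is not an anchor, $R_u$ is the number of values of $c_u$ on $Z$. We set
$$\operatorname{cost}(Z)=|Z|^{1/2}\prod_{u\text{ not an anchor}}R_u^{1/4}.$$

**Lemma 8 (Dynamic programming).** *Let $Z$ be an anchored product with $|Z_G|\le M$ for all $G$. In time $\tilde O(KM^{3h/4}\operatorname{cost}(Z))$, one can find $c\in Z$ with all $I(c_i)$ fittable, or report that none exists.*

The proof is in Appendix C.

A *comparison* is a constraint $\phi(c_G)\ge\psi(c_{G'})$, where $G,G'$ are groups and $\phi,\psi$ are tabulated functions with values in $\{0,\dots,K\}$.

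**Lemma 9 (Comparisons).** *Lemma 8 remains true if $c$ must also satisfy $O(1)$ comparisons.*

*Proof.* Consider one comparison. If $G=G'$, we filter $Z_G$. Otherwise, write the values in binary with $L=O(\log K)$ bits. We have $\phi\ge\psi$ iff exactly one of $L+1$ cases holds: either $\phi=\psi$, or the first differing bit is at a given position, where $\phi$ has $1$ and $\psi$ has $0$.

Within one case, split the pairs $(c_G,c_{G'})$ by the common prefix $\pi$ of the two values. This gives products $P_\pi\times Q_\pi$, where the sets $P_\pi\subseteq Z_G$ are disjoint and so are the sets $Q_\pi\subseteq Z_{G'}$. By Cauchy–Schwarz,
$$\sum_\pi\sqrt{|P_\pi||Q_\pi|}\le\sqrt{|Z_G||Z_{G'}|}.$$
So the elements of $Z$ that satisfy the comparison form a disjoint union of nonempty subproducts $Z'$ with $\sum|Z'|^{1/2}\le(L+1)|Z|^{1/2}$.

Repeat this on each subproduct for the next comparison, and so on. In the end $\sum|Z'|^{1/2}=\tilde O(|Z|^{1/2})$. This also bounds the number of subproducts at every stage, so they are built in time $\tilde O(K|Z|^{1/2})$. We keep the same anchors. No $R_u$ increases, and hence $\sum\operatorname{cost}(Z')=\tilde O(\operatorname{cost}(Z))$. Now apply Lemma 8 to each $Z'$. ∎

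### 4.4 Two rounds of cutting and linking

Let $r=\lfloor N^{1/6}\rfloor+1$. Algorithm 1 gives the outline, and the steps are detailed below.

> **Algorithm 1: Two-round algorithm for Problem 1.**
> 1. Cut the offset space by Lemma 6, with single faces as blocks.
> 2. In each cell, guess which faces determine one another, and link them into blocks.
> 3. Cut again by Lemma 6, using these blocks.
> 4. In each subcell, guess what determines each single-face block, and link the blocks into groups.
> 5. Search the resulting anchored product by Lemma 9, and return any solution found.

**First cut.** Applying Lemma 6 to the family of all clauses gives $O(r^n)$ cells. Fix one and reduce the clauses on it. For a set $A$ of faces, let $\mathcal C_A$ be the family of reduced clauses whose faces are exactly $A$. Then
$$|\mathcal C_A|<r^{6-|A|}.\tag{1}$$
Remove from each side the values that violate a one-literal clause.

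**First linking.** For each face $u$, guess one of the following conditions.

- (a) $c_u$ is the least remaining value.
- (b) For a specified face $v$ of another region, $c_u$ is the largest threshold on $u$ among the clauses of $\mathcal C_{\{u,v\}}$ whose literal on $v$ is false. In this case, draw an arc $u\to v$.
- (c) $c_u$ is the threshold on $u$ of a clause in some $\mathcal C_A$ with $|A|\ge3$.

Suppose the cell contains $c^*$, and (a) fails for $c_u^*$. Then a smaller value remains. So the witness of $u$ survives the reduction, keeps its literal on $u$, and keeps at least one more literal. If it keeps exactly one more, then $c^*$ obeys (b), because $c^*$ satisfies all clauses. Otherwise $c^*$ obeys (c). We call the guess given by this case distinction *correct*.

The new blocks are the weakly connected components of the arcs. Let $m$ be their number, and let $X_B$ be the set of assignments of remaining values to $B$ that obey the guesses.

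Each face has at most one outgoing arc, so each block has a *root* that is reachable from all its faces. Under (b), $c_u$ is a nonincreasing function of $c_v$. Hence all offsets of $B$ are monotone functions of the root's offset, by which we order $X_B$. By (1), each of (a), (b) and (c) allows $O(r^4)$ values. Thus $|X_B|=O(r^4)$.

**Second cut.** Apply Lemma 6 to the lists $X_B$ and the families $\mathcal C_A$. This gives $O(r^m)$ subcells, with sides of size $O(r^3)$. Fix one and reduce the clauses again. For each set $E$ of blocks,
$$\#\{\text{clauses of }\mathcal C_A\text{ active in all blocks of }E\}<r^{6-|A|-|E|}.\tag{2}$$
So a surviving clause that comes from $\mathcal C_A$ and involves exactly the blocks $E$ satisfies $|A|+|E|\le5$. Since $|E|\le|A|$, either $|E|=1$, or $|E|=2$ and $|A|\le3$.

We enforce the one-block clauses by removing assignments from the sides. A two-block clause has at most three literals, so one of its blocks carries only one literal. The clause thus consists of a literal on a face $u$ and literals on a block $B\not\ni u$.

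Among the clauses of this form for given $u$ and $B$, consider those whose literals on $B$ are all false at $c_B$. Let $\psi_{u,B}(c_B)$ be their largest threshold on $u$, or $0$ if there are none. The two-block clauses are then equivalent to the $O(1)$ constraints
$$c_u\ge\psi_{u,B}(c_B)\qquad\text{for all blocks }B\text{ and faces }u\notin B.\tag{3}$$

**Second linking.** For each single-face block $\{u\}$, guess one of the following conditions.

- (a′) $c_u$ is the least remaining value.
- (b′) For a specified other block $B$, we have $c_u=\psi_{u,B}(c_B)$. Moreover, $c_u$ is the threshold on $u$ of a clause that comes from some $\mathcal C_A$ with $|A|=3$ and is active in $\{u\}$ and $B$. In this case, draw an arc $\{u\}\to B$.

By (2), condition (b′) allows only $O(r)$ values of $c_u$.

Suppose the first guess was correct and the subcell contains $c^*$. We check that $c^*$ obeys (a′) or (b′). The face $u$ had no outgoing arc in the first linking, so its guess was (a) or (c). Under (a) only one value remains, and (a′) holds.

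Under (c), the witness of $u$ lies in some $\mathcal C_A$ with $|A|\ge3$. If (a′) fails, then as before the witness survives, keeps its literal on $u$, and involves another block $B$. By (2), it involves no third block and $|A|=3$. Its literals on $B$ are false at $c^*$, so $\psi_{u,B}(c_B^*)\ge c_u^*$. Equality follows from (3), and (b′) holds.

The groups are the unions of blocks that form weakly connected components of the new arcs. Let $Z_G$ be the set of assignments to $G$, taken from the remaining sides, that obey the guesses. Each constraint in (3) is a comparison on $Z=\prod_GZ_G$.

**Lemma 10 (Cost of the products).** *For all guesses for which $Z$ is nonempty, anchors can be chosen so that $|Z_G|=O(r^3)$ for all $G$ and $r^m\operatorname{cost}(Z)=O(r^{5n/4})$.*

*Proof.* Each block has at most one outgoing arc, and blocks with several faces have none. Each group therefore has either one sink or one cycle. An element of $Z_G$ is determined by its value on the sink, or on one block of the cycle.

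We bound the exponent of $r$ that $G$ contributes to $r^m\operatorname{cost}(Z)$, counting $1$ for each of its blocks. Let $j$ be the number of single-face blocks in $G$.

*The sink is a single face.* It obeys (a′), so the group is constant. The exponent is $j\le\frac54|G|$.

*There is a cycle.* All $j\ge2$ blocks are single faces obeying (b′), so $|Z_G|=O(r)$. Take two consecutive faces of the cycle as anchors. They occur in a common clause, so they lie in different regions. The exponent is at most
$$j+\tfrac12+\tfrac14(j-2)=\tfrac54|G|.$$

*The sink has $s\ge2$ faces.* Then $|Z_G|=O(r^3)$. Take as anchors the ends of an arc of the first linking inside the sink. The other $s-2$ faces of the sink take $O(r^3)$ values each, and the $j$ single faces take $O(r)$ values each. The exponent is at most
$$(1+j)+\tfrac32+\tfrac34(s-2)+\tfrac14j=1+\tfrac34s+\tfrac54j\le\tfrac54(s+j)=\tfrac54|G|.$$

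Summing over the groups gives $5n/4$. ∎

**Proof of Theorem 3, second bound.** Any vector returned by Algorithm 1 satisfies all clauses and has fittable index sets, so it is a solution. Conversely, if $c^*$ exists, it belongs to one of the products $Z$ and satisfies (3). So a solution is returned.

The lists and tables of each branch can be built in time $\tilde O(K)$. Indeed, the assignments of a block that falsify a given literal form a contiguous sublist, so sorting and scanning suffice.

There are $O(r^n)$ cells and, for each first guess, $O(r^m)$ subcells per cell. By Lemmas 9 and 10 with $M=O(r^3)$, each subcell takes time $\tilde O(Kr^{9h/4}r^{5n/4-m})$. Since $n+h=qh$ and $r=O(K^{1/6})$, the total is
$$\tilde O\big(Kr^{9(n+h)/4}\big)=\tilde O\big(K^{3qh/8+1}\big).\qquad∎$$

**Corollary 11 (Optimal TPWA regression).** *A TPWA model with the minimum number $q^*$ of pieces, if one exists, can be found in time $\tilde O(K^{\gamma(q^*,h)+1})$ without knowing $q^*$. The hidden factors depend on $q^*$.*

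*Proof.* Apply Theorem 3 for $q=1,2,\dots$ until it succeeds. The exponent $\gamma(q,h)$ increases with $q$. ∎

## Conclusion

We have reduced the coefficient of $qh$ in the exponent of exact TPWA regression from $1$ to $3/8$, and shown that the order $qh$ is necessary unless Clique has a sublinear exponent. The best coefficient remains open. Our result is asymptotic: the hidden factors grow quickly with $q$ and $h$, and we have not implemented the algorithm.

## Appendix A. Proof of Hardness

Let $\chi_s$ denote the $s$th unit vector. The graph has vertex set $[\nu]$, and we may assume $\nu\ge k$. A *non-edge* is an ordered pair $(\alpha,\beta)$ of equal or non-adjacent vertices.

### A.1 Encoding linear inequalities

Both reductions place linear inequalities $\eta\cdot w\ge\theta$, in a vector $w$ of $O(h)$ unknowns, at *positions* $z\in\mathbb Z_{\ge0}^h$. A vector $c\ge0$ *covers* the positions $z\le c$. It is *feasible* if the inequalities at these positions have a common solution. We ask for $q$ feasible vectors that together cover all positions.

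To express this as Problem 1, let $p$ be the projection on the first $h$ coordinates. Each inequality becomes a data point with input $[z;\eta]$ and output $\theta+\epsilon$. As in the NP-hardness proof of Berger and Sankaranarayanan (2023), we pin values by giving one input both outputs $\pm\epsilon$. We do this at the inputs $[z;0]$ with $z\in\{0,-\chi_1,\dots,-\chi_h\}$.

A region that contains the data point of some inequality has $c\ge0$, so it contains all pinned inputs. Its affine function must then have the form $[z;\eta]\mapsto\eta\cdot w$. Such a function fits the data point of an inequality iff
$$\theta\le\eta\cdot w\le\theta+2\epsilon.$$
Hence a solution of Problem 1 gives a cover by feasible vectors. The converse holds if the solutions $w$ have slack at most $2\epsilon$. All coefficients and all solutions exhibited below are polynomially bounded, so a polynomially large $\epsilon$ suffices.

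### A.2 Proof of Theorem 2, case 1

Let $m=b+1$ and $L=b\nu^2$. Identify each $\tau\in[\nu^2]$ with a pair of vertices $(\alpha,\beta)$, and let $g(\tau)=(\alpha,\alpha^2,\beta,\beta^2)$. The unknowns are $w_0$, the numbers $w_j,w'_j$ for $j\in[m]$, and the vectors $\xi_j\in\mathbb R^4$ for $j\in[b]$. We name the entries of $(\xi_1,\dots,\xi_b)$, in order, $v_1,\bar v_1,\dots,v_k,\bar v_k$. There are three kinds of positions.

- For $j\in[m]$ and $\tau\in[L]$, the position $z_{j,\tau}=\tau\chi_j+(L+1-\tau)\chi_{m+j}$ carries $w_j\ge\tau$ and $w'_j\le\tau-1$. If $j\le b$ and $\tau\le\nu^2$, it also carries $\|\xi_j-g(\tau)\|_\infty\le\nu^2(w_j-\tau)$.
- The position $z_1=L\sum_{j\in[m]}\chi_{m+j}$ carries $w_0=1$, $\sum_{j\in[m]}w_j\le L$, $w_m\ge0$, and $1\le w_j\le\nu^2$ for $j\in[b]$. For all $l\ne l'$ and all non-edges $(\alpha,\beta)$, it also carries
$$(\bar v_l-2\alpha v_l+\alpha^2)+(\bar v_{l'}-2\beta v_{l'}+\beta^2)\ge1.\tag{4}$$
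- The position $z_2=L\sum_{j\in[m]}\chi_j$ carries $w_0=2$, $\sum_jw'_j\ge L$, and $w'_j\le L$ for all $j$.

Suppose two feasible vectors cover all positions. Because of $w_0$, we can name them so that $c_1\ge z_1$ and $c_2\ge z_2$. Let $t_j=\min\{L,\lfloor c_1^j\rfloor\}$. Then $c_1$ covers $z_{j,\tau}$ iff $\tau\le t_j$, and $c_2$ must cover the others.

So a solution for $c_1$ has $w_j\ge t_j$, and a solution for $c_2$ has $w'_j\le t_j$. Thus $L\le\sum t_j\le\sum w_j\le L$, which forces $w_j=t_j$. Consequently $\xi_j=g(t_j)$ for $j\in[b]$. The $v_l$ are therefore vertices with $\bar v_l=v_l^2$, and (4) says that they form a clique.

Conversely, encode a clique as $t_1,\dots,t_b$, and let $t_m=L-\sum_{j\le b}t_j$. Take $c_1=[t;L\mathbf 1]$ and $c_2=[L\mathbf 1;L\mathbf 1-t]$. These vectors cover all positions, and $c_1\not\ge z_2$, $c_2\not\ge z_1$. A solution for $c_1$ is $w_0=1$, $w_j=t_j$, $w'_j=0$, $\xi_j=g(t_j)$. A solution for $c_2$ is $w_0=2$, $w_j=L+1$, $w'_j=t_j$, $\xi_j=0$. ∎

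### A.3 Proof of Theorem 2, case 2

We test each non-edge with a point that one of four regions must reach. This device goes back to Marx (2005) and is also used by Herrera and Pérez-Lantero (2026). Here each region stores $b$ values at once.

Let $L=\nu+1$. Index the coordinates by $(g,j,\pm)$ with $g\in\mathbb Z_4$ and $0\le j\le b$. Those with a given $g$ form *sector* $g$. The unknowns are $w_0$ and one $w_s$ for each coordinate $s$.

For $\alpha\in[L]$, the position $\alpha\chi_s$ carries $w_s\ge\alpha$. For $g\in\mathbb Z_4$ and $i\in[a]$, define a *marker* position $z_{g,i}$. It equals $(i,L-i)$ on the coordinates $(g,0,\pm)$, equals $1$ on the rest of sector $g$, and equals $L$ outside that sector. It carries an equation fixing $w_0$ to a value in $[q]$ specific to $(g,i)$, and the inequalities $w_{(g,j,+)}+w_{(g,j,-)}\le L$ for $0\le j\le b$.

A cover by $q=4a$ feasible vectors has exactly one vector $c_{g,i}\ge z_{g,i}$ for each marker. After rounding down and truncating, its entries lie in $[L]$. Feasibility gives
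$$c_{g,i}^{(g,j,+)}+c_{g,i}^{(g,j,-)}\le L.\tag{5}$$
So the entries of $c_{g,i}$ in sector $g$ are at most $\nu$, and those on $(g,0,\pm)$ equal $(i,L-i)$. For each of the $k$ pairs $l=(i,j)\in[a]\times[b]$, write $v_g^\pm(l)=c_{g,i}^{(g,j,\pm)}$.

One further position, carrying $0\ge0$, can impose any disjunction of literals $v_g^\pm(i,j)\ge t$ with $t\in[L]$ and at most one literal per sector. In a sector with a literal, the position copies $z_{g,i}$ and raises coordinate $(g,j,\pm)$ to $t$. In the other sectors it equals $L$. Then $c_{g,i}$ covers this position iff the disjunction has a true literal on $c_{g,i}$.

First, for all $l$, $g$ and $\alpha\in[\nu]$, we impose
$$v_g^+(l)\ge\alpha+1\ \ \vee\ \ v_{g+1}^-(l)\ge L-\alpha .$$
Taking $\alpha=v_g^+(l)$ and using (5) gives $v_{g+1}^+(l)\le L-v_{g+1}^-(l)\le v_g^+(l)$. Going around $\mathbb Z_4$ forces equality. So there is a vertex $v(l)$ with $v_g^+(l)=v(l)$ and $v_g^-(l)=L-v(l)$ for all $g$.

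Second, for all $l\ne l'$ and all non-edges $(\alpha,\beta)$, we impose
$$v_0^+(l)\ge\alpha+1\ \vee\ v_1^-(l)\ge L-\alpha+1\ \vee\ v_2^+(l')\ge\beta+1\ \vee\ v_3^-(l')\ge L-\beta+1 .$$
This says that $(v(l),v(l'))\ne(\alpha,\beta)$. Hence the vertices $v(l)$ form a $k$-clique.

Conversely, a clique defines vectors $c_{g,i}$ by the formulas above, with entries $L$ outside sector $g$. They satisfy all the disjunctions and cover all positions. Each covers only its own marker, and is feasible with $w_s=c_{g,i}^s$ and that marker's value of $w_0$. ∎

## Appendix B. Proof of the Cutting Lemma

**Proof of Lemma 6.** We cut the lists one block at a time, separately within each cell built so far. We maintain both properties for the blocks already processed.

Let $B$ be the next block. For each family $\mathcal F$ and each set $E$ of processed blocks, possibly empty, let $\mathcal F'$ consist of the clauses of $\mathcal F$ that are active in all blocks of $E$. Suppose $\mathcal F'$ is nonempty. By monotonicity, a literal on $B$ changes its truth value in at most one gap between consecutive elements of $X_B$.

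Sort these gaps for the clauses of $\mathcal F'$, with multiplicity. There are at most $q|\mathcal F'|$ of them. Cut at every $\lceil|\mathcal F'|/r\rceil$-th one, which makes at most $qr$ cuts. Each resulting sublist has at most $|\mathcal F'|/r$ of these gaps in its interior. So at most $|\mathcal F'|/r\le|\mathcal F|/r^{|E|+1}$ clauses of $\mathcal F'$ are active in $B$.

We make these cuts for all $O(1)$ pairs $(\mathcal F,E)$, and also cut after every $\lceil|X_B|/r\rceil$ elements. Further cuts never make a clause active. Each cell is split into $O(r)$ cells in time $\tilde O(K)$, which gives the stated bounds. ∎

## Appendix C. Correctness of the Dynamic Program

### C.1 Ordering the regions

**Lemma 12.** *Let $\delta_1,\dots,\delta_q\ge0$ have sum $W$ and maximum $D$. Let $\kappa$ be a nonnegative function on the subsets of $[q]$ with $\kappa(\emptyset)=0$, $\kappa(\{i\})\le\delta_i$, and*
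$$\sum_{i\notin S}\big(\kappa(S\cup\{i\})-\kappa(S)\big)\le\sum_{i\notin S}\delta_i-2\kappa(S)\qquad\text{for all }S.\tag{6}$$
*Then there is an order $i_1,\dots,i_q$ of $[q]$ whose prefixes $S_j=\{i_1,\dots,i_j\}$ satisfy*
$$b_j:=\tfrac12\big(\kappa(S_{j-1})+\kappa(S_j)+\delta_{i_j}\big)\le\tfrac14(W+3D)\qquad\text{for all }j.$$

*Proof.* For the current prefix $S$, write $\kappa=\kappa(S)$ and $V=\sum_{i\notin S}\delta_i$. If $V>0$, then by (6) there is a next element $i$ for which $x=\delta_i$, $\kappa'=\kappa(S\cup\{i\})$ and $b=(\kappa+\kappa'+x)/2$ satisfy
$$\kappa'\le\kappa\,(1-2x/V)+x,\qquad b\le\kappa\,(1-x/V)+x.\tag{7}$$
If $V=0$, there is a next element with $\kappa'\le\kappa$ and $b\le\kappa$. We call such a choice *greedy*.

Call $S$ *late* if $\kappa\le D$ and $V\le D$. A greedy step from a late prefix has $b\le\max\{\kappa,V\}\le D\le(W+3D)/4$. It also has $\kappa'\le\max\{\kappa,V/2\}$ if $2x\le V$, and $\kappa'\le x$ otherwise. So the new prefix is late too, and it remains only to bound the steps up to the first late prefix.

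If $W\le2D$, start with an element of weight $D$. Then $b_1\le D$ and $S_1$ is late.

If $W>2D$, let $\lambda=1/(W-D)$ and proceed greedily from $\emptyset$. We claim that $\kappa\le\lambda V(W-V)$ until the prefix is late. This holds at the start. Suppose it holds at a prefix that is not late; then $V>0$. By (7),
$$b\le\lambda(W-V)(V-x)+x\le\tfrac14\lambda(W-x)^2+x.$$
The last expression is convex in $x\in[0,D]$. At $x=D$ it equals $(W+3D)/4$. At $x=0$ it is no larger, because $W^2\le(W-D)(W+3D)$. So the step satisfies the required bound.

If $2x>V$, then $\kappa'\le x\le D$ and $V-x\le D$, so the new prefix is late. Otherwise, since $\lambda(W-x)\ge1$,
$$\kappa'\le\lambda(W-V)(V-2x)+\lambda x(W-x)=\lambda(V-x)(W-V+x),$$
which is the claim for the new prefix. ∎

### C.2 Proof of Lemma 8

Substitute the values of the constant groups. A set $S\subseteq[q]$ *separates* two faces if exactly one of them belongs to a region in $S$. Let $\sigma_{uv}(S)\in\{0,1\}$ indicate this for faces $u,v$. A face is *visible* at $S$ if $S$ separates the two anchors of its group, or separates the face from both anchors.

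**The layered graph.** Fix an order $i_1,\dots,i_q$ of the regions, with prefixes $S_j$. For $c\in Z$, let $\ell_j(c)$ be the restriction of $c$ to the faces visible at $S_j$. The vertices of layer $j$ are the labels $\ell_j(c)$. The edges into layer $j$ are the distinct pairs $(\ell_{j-1}(c),\ell_j(c))$ with $c\in Z$. Layers $0$ and $q$ have one vertex each.

The edge set is the product of the corresponding sets for the individual groups. So it can be listed, after $\tilde O(K)$ preprocessing, in time proportional to its size.

Each face of region $i_j$ is visible at $S_{j-1}$ or at $S_j$. An edge into layer $j$ therefore determines $c_{i_j}$. We keep the edge iff $I(c_{i_j})$ is fittable.

Every $c\in Z$ with fittable index sets gives a path of kept edges from layer $0$ to layer $q$. Conversely, take such a path and a group $G$. Its anchors lie in different regions, so some prefix $S_{j^*}$ separates them. The label at $j^*$ then contains a full assignment $c_G\in Z_G$.

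The set of visible faces of $G$ only shrinks as $j$ moves away from $j^*$ in either direction, and adjacent labels agree on their common faces. So all labels on the path agree with $c_G$. Together, the assignments $c_G$ form an element of $Z$ with fittable index sets. It therefore suffices to search the graph, which costs $\tilde O(K)$ per edge.

**Counting edges.** Give each anchor of $G$ the weight $\log_2|Z_G|$, and each other face $u$ the weight $\log_2R_u$. Let $\delta_i$ be the total weight in region $i$. In the notation of Lemma 12,
$$2^{W/4}=\operatorname{cost}(Z),\qquad D\le h\log_2M.$$
Let $\kappa(S)$ be the sum of $\log_2|Z_G|$ over the groups whose anchors $S$ separates, plus the sum of $\log_2R_u$ over the faces that $S$ separates from both their anchors.

We claim that at most $2^{b_j}$ edges enter layer $j$. Consider one group $G$.

- Suppose its anchors are separated at $S_{j-1}$ or at $S_j$. The group has at most $|Z_G|$ label pairs. Either the anchors are separated at both prefixes, or one of them is in region $i_j$. In both cases $G$ contributes at least $\log_2|Z_G|$ to $b_j$.
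- Otherwise, neither anchor is in region $i_j$. The group has at most $\prod R_u$ label pairs, the product being over its faces visible at either prefix. Each such face is visible at both prefixes or belongs to region $i_j$, so it contributes $\log_2R_u$ to $b_j$.

Multiplying over the groups proves the claim.

**Choosing the order.** We check the hypotheses of Lemma 12. Clearly $\kappa\ge0$ and $\kappa(\emptyset)=0$. We have $\kappa(\{i\})\le\delta_i$ because no region contains both anchors of a group.

Write $[u\notin S]$ for the indicator that the region of $u$ is outside $S$. For faces $u,v$ in different regions,
$$\sum_{i\notin S}\big(\sigma_{uv}(S\cup\{i\})-\sigma_{uv}(S)\big)=[u\notin S]+[v\notin S]-2\sigma_{uv}(S).\tag{8}$$
This gives (6) for the term of each pair of anchors.

Now consider another face $u$, with anchors $v,v'$. If $u$ shares a region with an anchor, its term in $\kappa$ is zero and its weight only increases the right side of (6). Otherwise, the indicator that $S$ separates $u$ from both anchors is $\rho=(\sigma_{uv}+\sigma_{uv'}-\sigma_{vv'})/2$. By (8), its increments sum to $[u\notin S]-2\rho(S)$. Adding all terms with their weights gives (6).

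By Lemma 12, one of the $q!$ orders has at most $2^{(W+3D)/4}\le M^{3h/4}\operatorname{cost}(Z)$ edges in every layer. We compute the edge counts of all orders from the individual groups, and search the graph of the best one. ∎
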